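# Nonparametric Frontier Estimation: How Many Input Levels Does the Conditional Quantile Approach Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile-based estimators of a production frontier at an input level $x$ use only the outputs of the firms with $X\le x$. We determine what this restriction costs. We assume that the frontier has known Hölder smoothness $\beta>1$ and positive marginal products in its $p$ inputs, and that the density is $(\beta-1)$-smooth and positive up to the frontier. At most $k$ of the $n$ observations are outliers, with $k$ known. When the conditional quantiles of all orders are available on a fixed grid with $r$ values per input, the pointwise minimax rate is
$$(nr)^{-\beta/(2\beta+p-1)}+((k+1)/n)^{\beta/(\beta+p)}$$
for $p\ge2$, with an explicit logarithmic correction for $p=1$. A single input level is therefore rate optimal exactly when $k$ is at least of order $n^{(\beta-1)/(2\beta+p-1)}$. For one input and $k$ of smaller order, we find the exact local minimax constant for estimators that use only the level of interest. Without outliers, the number of levels needed to match the full-sample rate is of order $n^{(\beta-1)/(\beta+p)}$ if they are fixed in advance, and the square root of this if they are chosen sequentially.

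*Key words:* conditional quantile, frontier, minimax lower bound, outliers, sequential design.

## 1 Introduction

Efficiency analysis compares each firm with the largest output attainable from its inputs. Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations of $p$ inputs and one output. Let $F_X$ be the distribution function of $X$, and $F(\cdot/x)$ that of $Y$ given $X\le x$. Cazals, Florens and Simar (2002) observed that a nondecreasing production function $\varphi(x)$ is the right endpoint of $F(\cdot/x)$. This suggests estimating it from the *conditional sample*
$$\mathcal S(x)=\text{the ordered list of the }Y_i\text{ such that }X_i\le x .$$

Aragon, Daouia and Thomas-Agnan (2005) introduced the quantiles $q_\alpha(x)$ of $F(\cdot/x)$ and their empirical versions $\widehat q_{\alpha,n}(x)$. Knowing $\mathcal S(x)$ amounts to knowing its size $N_x$ and all these empirical quantiles. Their Theorem 4.3 gives the rate $n^{-1/(p+1)}$ for a continuously differentiable frontier with a positive density on it. Its condition on $\alpha$ implies $n(1-\alpha)\to0$, so the estimator eventually equals $\max\mathcal S(x)$. This is the free disposal hull (FDH) estimator studied by Park, Simar and Weiner (2000).

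Later work makes fuller use of $\mathcal S(x)$. Daouia, Florens and Simar (2010, 2012) and Daouia, Girard and Guillou (2014) extrapolate from its upper order statistics or moments. Liu, Yang and Zhang (2019) combine a fixed number of extreme quantiles, and prove optimality among functions of those quantiles. Daouia and Ruiz-Gazen (2006) study the robustness of the partial frontiers.

Several of these methods come from univariate endpoint estimation. There, Hall (1982) showed that a growing number of order statistics can improve on the maximum. The normalization $\sqrt{n\log n}$ for a linearly vanishing density goes back to Woodroofe (1972). Hall and Welsh (1984) and Drees (2001) proved lower bounds for the tail index.

Local polynomial envelopes use the positions of the inputs as well, and attain the rate $n^{-\beta/(\beta+p)}$ for a $\beta$-smooth boundary. See Korostelev and Tsybakov (1993), Härdle, Park and Tsybakov (1995), and Jirak, Meister and Reiß (2014). These results leave open whether some use of $\mathcal S(x)$ can match that rate and, if not, at how many input levels the quantiles must be computed.

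We answer both questions for the smooth class of Section 2, with its parameters and a bound on the number of outliers known. Our lower bounds cover every function of the conditional samples. They therefore cover all the conditional estimators above, provided that their tuning uses no further data. For one level and no outliers, the upper rates are of the kind familiar from Hall (1982) and Daouia et al. (2010). The contribution here is the lower bounds, the sharp joint dependence on the numbers of levels and outliers, and the sequential threshold for clean data. Schibler, Xue and Zhu (2026) compare adaptive and nonadaptive range queries in a different problem, the approximation of the convex hull of a deterministic point set.

Section 2 sets out the model, Section 3 constructs the estimators, and Section 4 states the main results. Section 5 gives examples and Section 6 concludes. All proofs are in the Appendix.

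## 2 Conditional Samples and Their Minimax Risk

Fix $\beta>1$, $x_0\in(0,1)^p$ and $\eta\in(0,1/2)$. Put $d=\lceil\beta\rceil-1$ and $\gamma=\min(1,\beta-1)$. The Hölder norm $\|\cdot\|_b$ is the maximum of the sup norms of the derivatives of order at most $\lceil b\rceil-1$ and of the Hölder constants, with exponent $b+1-\lceil b\rceil$, of the derivatives of order $\lceil b\rceil-1$.

Let $\mathcal P$ be the class of laws with density $g(x,y)1(y\le\varphi(x))$ on $[0,1]^p\times[0,L]$, where
$$\|\varphi\|_\beta<L,\qquad \|g\|_{\beta-1}<L,\qquad \varphi,\ \partial_1\varphi,\dots,\partial_p\varphi,\ g>1/L. \tag{1}$$
We take $L$ large enough that $\mathcal P$ contains the uniform law $P_0$ under the frontier $\varphi_0(x)=1+x_1+\dots+x_p$. Unless stated otherwise, the positive constants $c,C$, and those implicit in $O$ and $\asymp$, depend only on $p,\beta,L,x_0,\eta$.

A *$k$-contamination* is a rule that inspects the sample and replaces at most $k$ observations by arbitrary points. A *grid of resolution $r$* is a set $G=G_1\times\dots\times G_p$ in which each factor has at most $r$ elements. Any $r$ input levels lie in such a grid.

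A possibly randomized estimator $\widetilde\varphi$ *has accuracy $\rho$* if
$$\Pr\big(|\widetilde\varphi-\varphi(x_0)|>\rho\big)\le\eta$$
for every $P\in\mathcal P$ and every $k$-contamination. Let $R_n(r,k)$ be the infimum of the accuracies of estimators based on $(\mathcal S(x))_{x\in G}$, over all nonrandom grids $G$ of resolution $r$. The grid may depend on $n$ and $k$. We write $R_n(\infty,k)$ when the whole sample is available.

It is convenient to index the quantile frontiers by the mass above them. Put
$$H(x,y)=P(X\le x,\,Y>y),\qquad Q(x,s)=q_\alpha(x)\quad\text{with}\quad\alpha=1-s^{p+1}/F_X(x),$$
so that $H(x,Q(x,s))=s^{p+1}$ for small $s>0$. Put also
$$\ell=\frac{g(x_0,\varphi(x_0))}{(p+1)!\prod_j\partial_j\varphi(x_0)},\qquad \kappa=(p+1)\ell^{1/(p+1)}.$$
In this parametrization, the quantile frontiers have a joint polynomial expansion in the input level and the order.

**Proposition 2.1.** *For each $P\in\mathcal P$ there is a polynomial $\Pi(u,s)$ of degree at most $d$, with $\Pi(0,0)=\varphi(x_0)$, such that the following hold whenever $|x-x_0|_\infty\le h$ and $0<s\le h\le c$.*

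1. *$|Q(x,s)-\Pi(x-x_0,s)|\le Ch^\beta$.*
2. *If $|y-Q(x,s)|\le cs$, then*
$$-\partial_yH(x,y)=\kappa s^p\big\{1+O\big(h^\gamma+|y-Q(x,s)|/s\big)\big\},$$
*and $|X-x|_\infty<Cs$ almost surely on $\{X\le x,\,Y>y\}$.*

## 3 Nonparametric Estimation

We estimate $\Pi(0,s)$ and then extrapolate to $s=0$. Given a bandwidth $h$, we use one of two designs, indexed by an integer $M$.

- **$M=0$.** There is $m=1$ node, $x^1=x_0$. Put $B_1=\{x\le x_0\}$, $z_1=1$ and $w=h$.
- **$M\ge d$.** Put $w=h/M$, and let the $x^j$ be the $m=(2M+1)^p$ points of $x_0+w\{-M,\dots,M\}^p$. Let $B_j=x^j+(-w,0]^p$. Let $z_j$ be the vector of monomials of degree at most $d$ in $(x^j-x_0)/h$, starting with the constant 1.

In both cases $m\asymp(h/w)^p$. The first design uses only $\mathcal S(x_0)$. In the second, inclusion–exclusion recovers the outputs in each $B_j$ from a grid of resolution $2M+2$.

Let $\widehat Q(s)$ be the first coordinate of a measurable minimizer of the convex function
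$$\mathcal K_s(\theta)=\sum_{j=1}^m\Big\{ns^{p+1}z_j^\top\theta+\sum_{i:X_i\in B_j}(Y_i-z_j^\top\theta)_+\Big\},$$
and put $\widehat Q(s)=0$ if there is no minimizer. This is a variant of the criterion of Koenker and Bassett (1978). When $M=0$ and $ns^{p+1}<N_{x_0}$, we may take $\widehat Q(s)=\widehat q_{\alpha,n}(x_0)$ with $\alpha=1-ns^{p+1}/N_{x_0}$. When $M$ is large, $ns^{p+1}$ is allowed to be far below one, so that most nodes have no observation above their quantile.

Put $\Gamma=m^{-1}\sum_jz_jz_j^\top$, and let $\omega_j$ be the first coordinate of $\Gamma^{-1}z_j$. Let $N_j(y)$ count the observations of the *clean* sample with $X_i\in B_j$ and $Y_i>y$. Define
$$\xi(s)=\frac1{\kappa nms^p}\sum_j\omega_j\big\{N_j(Q(x^j,s))-ns^{p+1}\big\}.$$

**Proposition 3.1.** *There is a constant $c_1>0$ with the following property. Suppose that $h\le c_1$, $0<s\le c_1w$, $\sigma>0$ and $nms^{p-1}\sigma^2\ge1$. Put*
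$$\varepsilon=h^\gamma+\frac{h^\beta}\sigma+\frac\sigma s+\frac{k+1}{nms^p\sigma}.$$
*For every $P\in\mathcal P$ and every $k$-contamination, $E\xi(s)^2\le C\sigma^2$ and*
$$\Pr\big(|\widehat Q(s)-\Pi(0,s)-\xi(s)|>\sigma\varepsilon^{1/9}\big)\le C\varepsilon^{1/9}.$$

Let $a_0,\dots,a_d$ be the Richardson extrapolation weights, determined by $\sum_la_l=1$ and $\sum_la_l2^{li}=0$ for $1\le i\le d$. Then $\sum_la_l\Pi(0,2^ls)=\varphi(x_0)$, which leads to the estimator
$$\widehat\varphi_s=\sum_{l=0}^da_l\widehat Q(2^ls).$$

For $p=1$, the variance of $\widehat\varphi_s$ has the same order at every scale $s$, so we also average over scales. Put
$$T=\frac{(nr)^{(\beta-1)/(2\beta)}}{r(k+1)},\qquad \Lambda=\log(e+T). \tag{2}$$
Take $M=\lfloor r/4\rfloor$ if this is at least $d$, and $M=0$ otherwise. Set
$$\sigma=(nm)^{-1/2},\quad h=(\sigma\Lambda^{-27})^{1/\beta},\quad q=\lceil\Lambda\rceil,\quad s_i=2^{i/q}\Lambda^{27}(k+1)\sigma. \tag{3}$$
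Let $I$ be the number of integers $i\ge0$ with $s_i\le2^{-d}c_1w$. It is positive for large $T$, and we define
$$\overline\varphi_n=\frac1I\sum_{i=0}^{I-1}\widehat\varphi_{s_i}.$$
The exponent 27 is chosen for convenience in the proofs and is not a recommendation for finite samples.

## 4 Asymptotic Properties

We begin with grids fixed in advance.

**Theorem 4.1.** *Over the class $\mathcal P$, uniformly in $n\ge1$, $0\le k<n$ and $1\le r\le\infty$,*
$$R_n(r,k)\asymp\Big(\frac{k+1}n\Big)^{\beta/(\beta+p)}+\begin{cases}(nr)^{-\beta/(2\beta+p-1)}&\text{if }p\ge2,\\[2pt](nr\Lambda)^{-1/2}&\text{if }p=1.\end{cases}$$
*Here $\Lambda$ is given by (2), and the last term is zero when $r=\infty$.*

For $p\ge2$, doubling the resolution reduces the last term as much as doubling the number of firms. The lower bound uses only uniform laws, so additional smoothness of $g$ would not remove it.

**Corollary 4.2.** *Along any sequences $r=r_n$ and $k=k_n<n$, we have $R_n(r,k)=O(R_n(\infty,k))$ if and only if*
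$$n^{\beta-1}=O\big(r^{\beta+p}(k+1)^{2\beta+p-1}\big).$$
*In particular, a single input level is rate optimal if and only if $n^{(\beta-1)/(2\beta+p-1)}=O(k+1)$.*

On clean data, every estimator based on $\mathcal S(x_0)$ thus loses a power of $n$ in the minimax sense. With enough outliers, the conditional quantile approach is rate optimal among all procedures, and a linear combination of $\lceil\beta\rceil$ quantiles at $x_0$ attains the rate.

For one input, the constant can be found throughout the range in which a single level is suboptimal. Let $\Phi$ be the standard normal distribution function. Neighborhoods in $\mathcal P$ refer to the norms in (1).

**Theorem 4.3.** *Let $p=r=1$ and $k+1=o(n^{(\beta-1)/(2\beta)})$. Put*
$$\sigma_n^2(P)=\frac{\varphi'(x_0)}{g(x_0,\varphi(x_0))\,n\Lambda}.$$

1. *Uniformly over $\mathcal P$ and over all $k$-contaminations,*
$$(\overline\varphi_n-\varphi(x_0))/\sigma_n(P)\xrightarrow{\mathcal L}N(0,1).$$
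2. *For any estimators $\widetilde\varphi_n$ based on $\mathcal S(x_0)$, any nonempty open set $\mathcal U\subset\mathcal P$ and any $z>0$,*
$$\liminf_{n\to\infty}\ \sup\ \Pr\big(|\widetilde\varphi_n-\varphi(x_0)|>z\sigma_n(P)\big)\ge2(1-\Phi(z)),$$
*where the supremum is over $P\in\mathcal U$ and all $k$-contaminations.*

Write $\lambda=g(x_0,\varphi(x_0))/\varphi'(x_0)$. The FDH error multiplied by $\sqrt n$ has a Weibull limit with second moment $2/\lambda$. Measured by second moments of limit laws, the optimal use of $\mathcal S(x_0)$ on clean data therefore improves on FDH by the factor $2\Lambda\sim(1-1/\beta)\log n$.

Finally, we allow each input level to be chosen after seeing the conditional samples at the previous ones. We now count individual levels in $[0,1]^p$. Say that *$r_n$ levels suffice* if, for some constant $C$ and all large $n$, a procedure using at most $r_n$ levels has accuracy $Cn^{-\beta/(\beta+p)}$.

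**Theorem 4.4.** *Let $k=0$ and $r_n^*=n^{(\beta-1)/(\beta+p)}$. The following hold over $\mathcal P$, for every $p\ge1$.*

1. *If the levels are fixed in advance, $r_n$ levels suffice if and only if $\liminf r_n/r_n^*>0$.*
2. *If they are chosen sequentially, with randomization allowed, $r_n$ levels suffice if and only if $\liminf r_n/\sqrt{r_n^*}>0$.*

The sequential procedure first locates all nearby firms coarsely, and then refines the positions of those that may still be close to the frontier. The lower bound shows that, with fewer levels, a few firms placed just above a linear frontier cannot be detected.

## 5 Illustrations

### 5.1 Example 1

For $\beta=2$ the results give the following orders. The first five rows concern clean data.

| | $p=1$ | $p=2$ | $p=3$ |
|---|---|---|---|
| Error of FDH | $n^{-1/2}$ | $n^{-1/3}$ | $n^{-1/4}$ |
| Best error from one level | $(n\log n)^{-1/2}$ | $n^{-2/5}$ | $n^{-1/3}$ |
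| Best error from the whole sample | $n^{-2/3}$ | $n^{-1/2}$ | $n^{-2/5}$ |
| Fixed levels needed to match it | $n^{1/3}$ | $n^{1/4}$ | $n^{1/5}$ |
| Sequential levels needed to match it | $n^{1/6}$ | $n^{1/8}$ | $n^{1/10}$ |
| Outliers at which one level becomes optimal | $n^{1/4}$ | $n^{1/5}$ | $n^{1/6}$ |

### 5.2 Example 2

Aragon et al. (2005) simulate $Y=X^{1/2}e^{-U}$, where $X$ is uniform on $(0,1)$ and $U$ is exponential with mean $1/3$. This law satisfies (1) only near $(x_0,\varphi(x_0))$. Since its frontier is increasing, this is enough for Proposition 2.1, and hence for the normal limit in Theorem 4.3.

Here $\lambda=6$ at every $x_0$. When $\overline\varphi_n$ is tuned for $\beta=2$ and $k=\lfloor n^a\rfloor$ with $0\le a<1/4$, its asymptotic variance is
$$\frac{2}{3(1-4a)\,n\log n}.$$
The corresponding second moment for FDH on clean data is $1/(3n)$.

## 6 Conclusions

For smooth, strictly increasing frontiers with a smooth positive density, we have found the best pointwise rate obtainable from conditional quantiles on a fixed grid. On clean data, the rate $n^{-1/(p+1)}$ can be improved at a single level, but only by a logarithmic factor when $p=1$, and never up to the full-sample rate. Closing the gap takes polynomially many levels, even if they are chosen sequentially. The gap disappears under sufficiently heavy contamination.

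Our procedures use $\beta$, $L$ and $k$. We have not treated adaptation to these quantities, or sequential designs in the presence of outliers.

## APPENDIX: PROOFS

**Proof of Proposition 2.1.** For $x'\le x$ and $y'\le\varphi(x')$, put $x^{(j)}=(x'_1,\dots,x'_j,x_{j+1},\dots,x_p)$ and
$$v_j=\varphi(x^{(j-1)})-\varphi(x^{(j)})\quad(j\le p),\qquad v_{p+1}=\varphi(x')-y'.$$
Then $v\ge0$, $\sum_jv_j=\varphi(x)-y'$ and $0\le x_j-x'_j\le Lv_j$.

For $x$ near $x_0$ and $v\in[0,c]^{p+1}$, these equations can be solved successively for $(x',y')$. Their Jacobian is triangular, with absolute determinant $\prod_j\partial_j\varphi(x^{(j)})\in[L^{-p},L^p]$. By the implicit function theorem, the solution is bounded in $\|\cdot\|_\beta$ as a function of $(x,v)$. Hence
$$\widetilde g(x,v)=g(x',y')\Big/\prod_j\partial_j\varphi(x^{(j)})$$
is bounded below and bounded in $\|\cdot\|_{\beta-1}$. Changing variables gives, for $0\le t\le c$,
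$$H(x,\varphi(x)-t)=\int_{v\ge0,\ \sum v_j<t}\widetilde g(x,v)\,dv=t^{p+1}A(x,t), \tag{4}$$
where $A(x,t)=\int_{v\ge0,\ \sum v_j<1}\widetilde g(x,tv)\,dv$. The function $A$ is also bounded below and bounded in $\|\cdot\|_{\beta-1}$, and $A(x_0,0)=\ell$.

For $t=\varphi(x)-Q(x,s)$ we obtain $s=tA(x,t)^{1/(p+1)}$. Thus $t\asymp s$, and more precisely
$$t=\ell^{-1/(p+1)}s\,(1+O(h^\gamma)). \tag{5}$$
Let $b(u,t)$ be $t$ times the Taylor polynomial of degree $d-1$ of $A^{1/(p+1)}$ at $(x_0,0)$, where $u=x-x_0$. Then $b(u,t)=s+O(h^\beta)$. The coefficients of $b$ are bounded and $\partial_tb(0,0)\ge c$. So $b(u,\cdot)$ has a local inverse $\tau(u,\cdot)$, with $\tau(0,0)=0$ and with joint derivatives bounded up to order $d+1$. It follows that
$$Q(x,s)=\varphi(x)-\tau(u,s)+O(h^\beta).$$
Expanding $\varphi$ and $\tau$ to degree $d$ proves part 1.

For any $0<t\le Ch$, the derivative of (4) in $t$ is the integral of $\widetilde g(x,v_1,\dots,v_p,t-\sum_{j\le p}v_j)$ over a simplex of volume $t^p/p!$. It therefore equals $(p+1)\ell t^p(1+O(h^\gamma))$. Taking $t=\varphi(x)-y$ and using (5) gives the formula in part 2. The last assertion follows from $x_j-x_j'\le Lv_j$. $\square$

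**Proof of Proposition 3.1.** For $M\ge d$ the matrix $\Gamma$ is positive definite, and it has a positive definite limit as $M\to\infty$. For $M=0$ it equals 1. Its eigenvalues are thus bounded above and below, and the $\omega_j$ are bounded.

Write $Q_j=Q(x^j,s)$ and $\mu=nms^p\sigma$. If $c_1$ is small, Proposition 2.1 gives $EN_j(y)=nH(x^j,y)$ for $|y-Q_j|\le cs$. The vector
$$W=\mu^{-1}\sum_jz_j\{N_j(Q_j)-ns^{p+1}\}$$
is therefore centered. Since the cells are disjoint, $E|W|^2\le Cnms^{p+1}/\mu^2\le C$. Put $v^*=(\kappa\Gamma)^{-1}W$. The first coordinate of $\sigma v^*$ is $\xi(s)$, which proves the moment bound.

For the second claim we use the convexity argument of Pollard (1991). We may assume that $\varepsilon$ is small. Choose $\theta^*$ so that $y_j:=z_j^\top\theta^*=\Pi(x^j-x_0,s)$ for all $j$. Its first coordinate is $\Pi(0,s)$, and $|y_j-Q_j|\le C\sigma\varepsilon$. If $N_j^*$ denotes the contaminated counts, then
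$$D(v):=\frac{\mathcal K_s(\theta^*+\sigma v)-\mathcal K_s(\theta^*)}{\mu\sigma}=\frac1\mu\sum_j\int_0^{z_j^\top v}\{ns^{p+1}-N_j^*(y_j+\sigma u)\}\,du .$$
Let $Z_j(y)$ be $N_j(y)-N_j(Q_j)$ minus its mean. At $y=y_j+\sigma u$, the integrand equals
$$-\{N_j(Q_j)-ns^{p+1}\}+n\{H(x^j,Q_j)-H(x^j,y)\}-Z_j(y)+(N_j-N_j^*)(y). \tag{6}$$
We restrict attention to $|v|\le A:=\varepsilon^{-1/18}$. Then $|y-Q_j|\le CA\sigma\le CA\varepsilon s\le cs$.

The first term of (6) contributes $-v^\top W$ to $D(v)$. By Proposition 2.1, the second equals $n\kappa s^p\sigma(u+O(\varepsilon))(1+O(A\varepsilon))$, so it contributes $\frac\kappa2v^\top\Gamma v+O(A^3\varepsilon)$. The fourth contributes $O(Ak/\mu)=O(A\varepsilon)$, because $\sum_j\sup_y|N_j-N_j^*|\le2k$.

For the third term, define for $X_i\in B_j$
$$\chi_i(b)=\int_0^b\{1(Y_i>y_j+\sigma u)-1(Y_i>Q_j)\}\,du,$$
and put $\chi_i=0$ if $X_i$ lies in no cell. Each $\chi_i$ is 1-Lipschitz with $\chi_i(0)=0$. For such functions and independent random signs $e_i$, the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) states that
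$$E\sup_b\Big|\sum_ie_i\chi_i(b_i)\Big|\le2E\sup_b\Big|\sum_ie_ib_i\Big|,$$
where $b$ ranges over any bounded subset of $\mathbb R^n$.

Let $\mathcal E_i$ be the event that $X_i$ lies in some cell $B_{j(i)}$ and $|Y_i-Q_{j(i)}|\le CA\sigma$. Outside $\mathcal E_i$, the function $\chi_i$ vanishes on the relevant range, and $n\Pr(\mathcal E_i)\le CA\mu$. We symmetrize and apply the contraction inequality conditionally on the sample, with $b_i=1_{\mathcal E_i}z_{j(i)}^\top v$. The expected supremum of the absolute third contribution is then at most
$$\frac{4A}\mu E\Big|\sum_ie_i1_{\mathcal E_i}z_{j(i)}\Big|\le CA^{3/2}\mu^{-1/2}\le CA^{3/2}\varepsilon^{1/2}.$$

We have shown that
$$D(v)=-v^\top W+\frac\kappa2v^\top\Gamma v+\mathrm{Rem}(v),\qquad E\sup_{|v|\le A}|\mathrm{Rem}(v)|\le CA^3\varepsilon^{1/2}=C\varepsilon^{1/3}.$$
Let $\tau=\varepsilon^{1/9}$. Suppose that $|v^*|\le A-1$ and $\sup|\mathrm{Rem}|<c\tau^2$. Then $D>D(v^*)$ on the sphere $|v-v^*|=\tau$. By convexity, minimizers exist and all lie inside this sphere. The two conditions fail with probability at most $C(A^{-2}+\varepsilon^{1/3}\tau^{-2})\le C\varepsilon^{1/9}$. $\square$

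All the lower bounds use one perturbation. Fix a smooth function $\psi$ with values in $[0,1]$, equal to 1 on $[-\frac12,\frac12]^p$ and to 0 outside $[-1,1]^p$. Choose $h_0\le1$ so that $\mathcal C_h=x_0+[-h,h]^p$ lies in $[0,1]^p$ for $h\le h_0$. Given $P\in\mathcal P$, put
$$\varphi_\delta(x)=\varphi(x)+\delta\psi((x-x_0)/h).$$
Let $\Delta$ be the measure with density $g$ on the strip $\{\varphi(x)<y\le\varphi_\delta(x)\}$. Its mass is $|\Delta|\asymp\delta h^p$. Put $P_\delta=(P+\Delta)/(1+|\Delta|)$.

The inequalities (1) are strict and $\|\varphi_\delta-\varphi\|_\beta\le C\delta h^{-\beta}$. Hence $P_\delta\in\mathcal P$ for $0\le\delta\le c_Ph^\beta$, where $c_P>0$ depends on $P$. Moreover $P_\delta\to P$ when $\delta h^{-\beta}\to0$.

A bar will denote the image of a measure under a given map, applied separately to each observation. We write $d_H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. The next lemma combines Le Cam's two-point method with the usual contamination argument (see, e.g., Chen, Gao and Ren, 2018).

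**Lemma 6.1.** *Suppose that $P_\delta\in\mathcal P$. Let $\mathcal E$ be a measurable subset of the strip, $\Delta'$ the restriction of $\Delta$ to its complement, and $P'=(P+\Delta')/(1+|\Delta'|)$.*

1. *Some $k$-contamination of $P_\delta^n$ is within total variation distance $n\Delta(\mathcal E)/(k+1)$ of $P'^n$.*
2. *No estimator based on the mapped observations has accuracy less than $\delta/2$ if*
$$\frac{n\Delta(\mathcal E)}{k+1}+\sqrt n\,d_H(\bar P,\bar P+\bar\Delta')<1-2\eta .$$

**Proof.** Replacing each observation in $\mathcal E$ by an independent draw from $P'$ produces a sample from $P'^n$. Do this whenever at most $k$ replacements are needed. Markov's inequality gives part 1.

Projection onto the unit ball of $L^2$ is a contraction, so $d_H(\bar P,\bar P')\le d_H(\bar P,\bar P+\bar\Delta')$. The total variation distance between the $n$-fold products is at most $\sqrt n\,d_H(\bar P,\bar P')$. An estimator with accuracy less than $\delta/2$ would give a test between $P$ and the contaminated $P_\delta$ with both errors at most $\eta$. This requires total variation distance at least $1-2\eta$. $\square$

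**Proof of Theorem 4.1.** For the lower bounds we take $P=P_0$, whose density is a constant $g_0$.

*Step 1: the outlier term.* Let $\mathcal E$ be the whole strip, and leave the observations unchanged by the map. Take $h=h_0((k+1)/n)^{1/(\beta+p)}$ and $\delta=ch^\beta$. Then $\Delta'=0$ and $n|\Delta|/(k+1)\le Cc$. Lemma 6.1 applies for small $c$.

*Step 2: the grid term for $p\ge2$.* Partition $[0,1]^p$ into boxes using the values in $G_1,\dots,G_p$ and the faces of $\mathcal C_h$. Map each observation to its box and its output. The conditional samples on $G$ are functions of the mapped observations. Each side of $\mathcal C_h$ is cut into at most $r+1$ intervals.

Consider a box $B\subset\mathcal C_h$ with upper corner $x^B$, sides $w_1,\dots,w_p$ and volume $|B|$. Let $F_B$ be the distribution function of $\sum_jw_jU_j$, where the $U_j$ are independent and uniform on $[0,1]$. On $\{X\in B\}$, the variable $t=\varphi_0(x^B)-Y$ has density $g_0|B|F_B(t)$ under $P_0$, for $t\le\varphi_0(x^B)$. Under $P_0+\Delta$, its density lies between this and $g_0|B|F_B(t+\delta)$.

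The function $F_B$ is a mixture of translates of the distribution function $F$ of $w_1U_1+w_2U_2$. Convexity of $(a,b)\mapsto(\sqrt a-\sqrt b)^2$ and the Cauchy–Schwarz inequality give
$$\int\big(\sqrt{F_B(t+\delta)}-\sqrt{F_B(t)}\big)^2dt\le\frac{\delta^2}4\int_0^\infty\frac{F'^2}F .$$
Suppose that $w_1\ge w_2$, the other case being symmetric. On $(0,w_2)$ we have $F=t^2/(2w_1w_2)$, so $F'^2/F=2/(w_1w_2)$. Beyond $w_2$ we have $F'\le1/w_1$ and $F\ge w_2/(2w_1)$, so $F'/F\le2/w_2$. Hence $\int F'^2/F\le2/w_1+2/w_2$. Summing over boxes,
$$d_H^2(\bar P_0,\bar P_0+\bar\Delta)\le\frac{g_0\delta^2}2\sum_{B\subset\mathcal C_h}|B|\Big(\frac1{w_1}+\frac1{w_2}\Big)\le g_0\delta^2(r+1)(2h)^{p-1}.$$
Apply Lemma 6.1 with $\mathcal E=\emptyset$, $h=h_0(nr)^{-1/(2\beta+p-1)}$ and $\delta=ch^\beta$.

*Step 3: the grid term for $p=1$.* Use the same map, and put
$$h=h_0(nr)^{-1/(2\beta)},\qquad t_0=(k+1)(nr)^{-1/2},\qquad\delta=c(nr\Lambda)^{-1/2}\le t_0.$$
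On an interval $B\subset\mathcal C_h$ of length $w_B$, the density of $t$ under $P_0$ is $g_0\min(t,w_B)_+$. Its density under $\Delta$ is at most $g_0\delta\,1(-\delta<t<w_B)$.

Let $\mathcal E$ be the part of the strip where $t<t_0$. Then
$$\frac{n\Delta(\mathcal E)}{k+1}\le\frac{2g_0n(r+1)\delta t_0}{k+1}\le Cc.$$
Using $(\sqrt{a+b}-\sqrt a)^2\le b^2/a$, concavity of the logarithm and $h/(rt_0)=h_0T$, we get
$$nd_H^2(\bar P_0,\bar P_0+\bar\Delta')\le g_0n\delta^2\sum_B\log\Big(1+\frac{w_B}{t_0}\Big)\le g_0n\delta^2(r+1)\log\Big(1+\frac{2h}{(r+1)t_0}\Big)\le Cc^2 .$$
Lemma 6.1 applies for small $c$. This completes the lower bound.

*Step 4: the upper bound without the logarithm.* For any $p\ge1$, put
$$\rho=(nr)^{-\beta/(2\beta+p-1)}+((k+1)/n)^{\beta/(\beta+p)}.$$
Since $0<\varphi<L$, we may assume that $\rho$ is below any fixed constant. For a large constant $K$, set
$$h=\rho^{1/\beta},\qquad\sigma=K\rho,\qquad w^*=\max(h/r,K^{3/2}\rho).$$
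Because $\beta>1$, we have $w^*\le h$ for small $\rho$. Take $M=\lfloor h/(4w^*)\rfloor$ if this is at least $d$, and $M=0$ otherwise. In the first case $2M+2\le4M\le r$. In both cases $w\asymp w^*$.

The definition of $\rho$ gives $nrh^{2\beta+p-1}\ge1$ and $nh^{\beta+p}\ge k+1$. For $2^{-d}c_1w\le s\le c_1w$ it follows that
$$nms^{p-1}\sigma^2\asymp\min\big(K^2nrh^{2\beta+p-1},\,K^{1/2}nh^{\beta+p}\big)\ge K^{1/2},\qquad \varepsilon\le h^\gamma+CK^{-1/2},$$
with constants independent of $K$. Choose $K$ large and then $\rho$ small. Proposition 3.1 at the $d+1$ scales, together with Chebyshev's inequality, shows that $\widehat\varphi_s$ with $s=2^{-d}c_1w$ has accuracy $C\rho$. This settles the case $p\ge2$, and the case $p=1$ with $T$ bounded or $r=\infty$.

*Step 5: the upper bound for $p=1$ and large $T$.* We use the parameters (3). All limits in this step are as $T\to\infty$, uniformly in the other quantities. Since $m\asymp r$ and $w\asymp h/r$, we have $w/s_0\asymp T\Lambda^{-27-27/\beta}$. Hence
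$$I\log2\sim q\Lambda. \tag{7}$$
Also $h\le n^{-1/(2\beta)}\le T^{-1/\beta}$. So $\varepsilon\le4\Lambda^{-27}$ at each of the $I+dq=O(\Lambda^2)$ scales used. By a union bound, the errors in Proposition 3.1 are all $O(\sigma\Lambda^{-3})$, outside an event of probability $O(1/\Lambda)$.

Since $2^ls_i=s_{i+lq}$, the sums $\sum_{i<I}\xi(2^ls_i)$ and $\sum_{i<I}\xi(s_i)$ differ in at most $2dq$ terms. Each term has $L^2$ norm $O(\sigma)$. Using $\sum_la_l=1$ and (7), we obtain
$$\overline\varphi_n-\varphi(x_0)=\frac1I\sum_{i<I}\xi(s_i)+O_p(\sigma/\Lambda). \tag{8}$$
The leading term is the centered mean of $n$ independent copies of
$$V=\frac1{\kappa mI}\sum_j\omega_j1(X\in B_j)\sum_{i<I}\frac{1(Y>Q(x^j,s_i))}{s_i}.$$
The events $\{X\in B_j,\,Y>Q(x^j,s_i)\}$ are disjoint in $j$, nested in $i$, and have probability $s_i^2$. Therefore
$$EV^2=\frac{\sum_j\omega_j^2}{\kappa^2m^2I^2}\sum_{i,i'<I}2^{-|i-i'|/q}\sim\frac{\sum_j\omega_j^2}{\kappa^2m^2}\cdot\frac{2q}{I\log2}\sim\frac{2\sum_j\omega_j^2}{\kappa^2m^2\Lambda}. \tag{9}$$
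This is $O(1/(r\Lambda))$. By (8), $\overline\varphi_n$ has accuracy $C(nr\Lambda)^{-1/2}$ for large $T$. $\square$

**Proof of Corollary 4.2.** For $p\ge2$, compare the two terms of Theorem 4.1. For $p=1$, the ratio of the grid term to the outlier term is $T^{\beta/(\beta+1)}/\sqrt{\log(e+T)}$. This is bounded if and only if $T$ is bounded, which is the stated condition. $\square$

**Proof of Theorem 4.3.** 1. Here $T\to\infty$, $m=\omega_1=1$ and $\kappa^2=2\lambda$. By (9), $EV^2\sim1/(\lambda\Lambda)$, while $EV=O(h)=o(\Lambda^{-1/2})$. Moreover $|V|\le C/s_0\le C\sqrt n\,\Lambda^{-27}$. The Berry–Esseen theorem and (8) give the uniform normal limit.

2. Fix $P\in\mathcal U$ and $u\ge0$, and write $\sigma_n=\sigma_n(P)$. Put
$$h=n^{-1/(2\beta)},\qquad t_0=(k+1)n^{-1/2},\qquad\delta=u\sigma_n .$$
Then $h/t_0=T$, $\delta/t_0\to0$ and $\delta h^{-\beta}\to0$. Thus $P_\delta\in\mathcal U$ for large $n$, and $\sigma_n(P_\delta)\sim\sigma_n$.

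Map an observation to $t=\varphi(x_0)-Y$ if $X\le x_0$, and to a symbol $*$ otherwise. Under $P$, the density of $t$ is $\lambda t(1+o(1))$, uniformly on $(0,Lh]$. Under $\Delta$, it is at most $C\delta$ and vanishes outside $[-\delta,Lh]$. For $0\le t\le ch$ and $y=\varphi(x_0)-t$, the latter density is the integral of $g(\cdot,y)$ over $[\varphi^{-1}(y-\delta),\varphi^{-1}(y)]$. This equals $\lambda\delta(1+o(1))$ uniformly. The mass of $\bar\Delta$ at $*$ is $O(\delta h)$, whereas that of $\bar P$ is a positive constant.

Let $\mathcal E$ be the part of the strip with $x\le x_0$ and $t<t_0$. Then $n\Delta(\mathcal E)/(k+1)=O(\Lambda^{-1/2})$. By Lemma 6.1, we may replace the contaminated $P_\delta^n$ by $P'^n$ at a cost $o(1)$ in all probabilities.

Put $b=d\bar\Delta'/d\bar P$ and $\zeta(t)=t^{-1}1(t_0\le t\le ch)$, with $\zeta(*)=0$. With expectations under $\bar P$, the preceding estimates give
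$$\sup b\to0,\qquad n(Eb)^2\to0,\qquad nE(b-\delta\zeta)^2=n\delta^2\{o(\Lambda)+O(1)\}\to0,$$
$$n\sigma_n^2\operatorname{Var}\zeta\to1,\qquad nEb^2\to u^2,\qquad \sigma_n\sup\zeta\to0 .$$
So $Z_n=\sigma_n\sum_i(\zeta_i-E\zeta)$ is asymptotically standard normal. Also $\sum_ib_i^2\to u^2$ in probability, since its variance is at most $(\sup b)^2nEb^2$. The likelihood ratio $\mathcal L_n(u)=d\bar P'^n/d\bar P^n$ therefore satisfies
$$\log\mathcal L_n(u)=\sum_i\log(1+b_i)-n\log(1+Eb)=uZ_n-u^2/2+o_p(1).$$
These ratios are uniformly integrable, because they are nonnegative and both they and their limit have mean 1.

Take $z'>z$ and $u_l=2z'l$ for $l=0,\dots,J$. Let $\mathcal A_l$ be the event that $\widetilde\varphi_n$ lies within $z\sigma_n(P_\delta)$ of $\varphi(x_0)+\delta$, where $\delta=u_l\sigma_n$. These events are disjoint for large $n$. Hence, with $Z$ standard normal,
$$\sum_lE[\mathcal L_n(u_l)1_{\mathcal A_l}]\le E\max_l\mathcal L_n(u_l)\longrightarrow E\max_le^{u_lZ-u_l^2/2}=1+J(2\Phi(z')-1).$$
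The smallest of the $J+1$ coverage probabilities is at most their average. Letting $J\to\infty$ and then $z'\downarrow z$ completes the proof. $\square$

**Proof of Theorem 4.4.** The outputs are almost surely distinct, so they identify the firms. The level $(1,\dots,1,t,1,\dots,1)$, with $t$ in position $j$, therefore reveals for every firm whether its $j$th input is at most $t$.

It follows that $pr$ fixed levels determine the conditional samples on any grid of resolution $r$. Conversely, any $r$ levels lie in such a grid. Part 1 now follows from Theorem 4.1, with the two terms compared as in Corollary 4.2.

*Sufficiency in part 2.* It is enough to give a procedure that uses $C\sqrt{r_n^*}$ levels. Indeed, the level $(1,\dots,1)$ lists all firms. Running the procedure on a random subset containing a small fixed fraction of them makes this constant as small as desired, and changes the accuracy only by a constant factor.

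Put $h=n^{-1/(\beta+p)}$, $\delta=h^\beta$ and $w_0=\sqrt{h\delta}$. Then
$$nh^p\delta=1,\qquad h/w_0=nh^pw_0=\sqrt{r_n^*}.$$
Call $\varphi(X_i)-Y_i$ the *depth* of firm $i$. Divide $\mathcal C_h$ into $J^p$ equal cubes, where $J$ is a large constant depending on $d$ and $p$. For a large constant $K\ge1$, with probability at least $1-\eta/2$, each cube contains the input of a firm of depth at most $K\delta$. We work on this event and call these firms *witnesses*.

Using $O(h/w_0)$ levels, find the firms with inputs in $\mathcal C_h$ and locate each in a box of side at most $w_0$. Declare them active. We proceed in stages $w=w_0,w_0/2,\dots$, for as long as $w\ge K\delta$. At the start of stage $w$, all witnesses are active, and each active firm lies in a known box of side at most $w$ with center $\widetilde X_i$.

Let $\pi^*$ be the Taylor polynomial of degree $d$ of $\varphi$ at $x_0$. Then $|\varphi(X_i)-\pi^*(\widetilde X_i)|\le C_1w$ for active firms. Following the polynomial envelopes of Korostelev and Tsybakov (1993), choose a polynomial $\pi$ of degree at most $d$ that minimizes $\int_{\mathcal C_h}\pi$ subject to
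$$\pi(\widetilde X_i)\ge Y_i-C_1w\quad\text{for all active }i.$$
The polynomial $\pi^*$ is feasible.

For any feasible $\pi$ with $\int\pi\le\int\pi^*$, put $f=\pi-\pi^*+(2C_1+1)w$. This polynomial is nonnegative at the centers belonging to witnesses, and for large $n$ these centers form a $3h/J$-net of $\mathcal C_h$. By equivalence of norms on polynomials, $f\ge-C\|f\|_\infty/J$ on $\mathcal C_h$. Writing avg for the average over $\mathcal C_h$, we get
$$c\|f\|_\infty\le\operatorname{avg}|f|\le\operatorname{avg}f+2C\|f\|_\infty/J\le(2C_1+1)w+2C\|f\|_\infty/J,$$
where $c$ and $C$ depend only on $d$ and $p$. For large $J$, a minimizer thus exists and satisfies $\|\pi-\pi^*\|_\infty\le C_2w$.

Keep active only the firms with $Y_i\ge\pi(\widetilde X_i)-(C_1+C_2+1)w$. All witnesses are kept, and every firm kept has depth at most $Cw$. Halve the box of each such firm, using $p$ levels per firm, and pass to the next stage. At the last stage $w<2K\delta$, so $|\pi(x_0)-\varphi(x_0)|\le C\delta$.

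The number of levels used is at most
$$Ch/w_0+p\sum_w\#\{i:X_i\in\mathcal C_h,\ \varphi(X_i)-Y_i\le Cw\}.$$
This quantity has expectation $O(h/w_0+nh^pw_0)=O(\sqrt{r_n^*})$. Stop and return 0 if a minimizer fails to exist, or if a large multiple of $\sqrt{r_n^*}$ levels is reached. By Markov's inequality, the total failure probability is at most $\eta$.

*Necessity in part 2.* Pass to a subsequence along which $r=r_n=o(\sqrt{r_n^*})$. Fix $K\ge1$. From now on, constants may depend on $K$. We perturb $P_0$ with
$$h=Kn^{-1/(\beta+p)},\qquad\delta=c_{P_0}h^\beta,$$
and put $w_0=\sqrt{h\delta}$ and $\nu=h/w_0$. Then $\delta=o(w_0)$, $w_0=o(h)$ and $\nu\asymp nh^pw_0\asymp\sqrt{r_n^*}$.

The *record* of a procedure consists of its auxiliary randomness and the conditional samples it sees. It does not depend on the order of the observations. Let $\Delta_1=\Delta/|\Delta|$. We claim that for every procedure with $r$ levels and every integer $n'\in[n/2,n]$,
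$$\text{the records under }\Delta_1\otimes P_0^{n'-1}\text{ and }P_0^{n'}\text{ are within total variation distance }C\sqrt{r/\nu}. \tag{10}$$

To prove this, draw a firm from $\Delta_1$ and increase its first input by an independent amount, uniform on $[\delta,w_0]$. Its output is unchanged. The shifted firm lies in the layer
$$\mathcal D=\{(x,y):|x-x_0|_\infty\le2h,\ 0\le\varphi_0(x)-y\le w_0\}.$$
The density of $\Delta_1$ is at most $C/(\delta h^p)$, and the sections of its support in the direction of $x_1$ have length at most $\delta$. So the law of the shifted firm has a density $f$ with respect to $P_0$ that satisfies
$$f\le C1_{\mathcal D}/(w_0h^p).$$
After a random permutation, the sample containing the shifted firm has density $n'^{-1}\sum_if(X_i,Y_i)$ with respect to $P_0^{n'}$. This density has mean 1 and variance at most $\sup f/n'\le C/\nu$. The record of the shifted sample is therefore within total variation distance $C/\sqrt\nu$ of the record under $P_0^{n'}$.

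Now run the procedure on the shifted and the unshifted sample, with the same auxiliary randomness. Say that a firm is *touched* if its first input is within $w_0$ of the first coordinate of some chosen level. If the shifted firm is not touched in the shifted run, the two records coincide, by induction on the levels. By symmetry, the probability that it is touched equals
$$E_{P_0^{n'}}\Big[\frac1{n'}\sum_if(X_i,Y_i)1(i\text{ is touched})\Big]\le\frac C\nu\,E_{P_0^{n'}}\#\{\text{touched firms in }\mathcal D\}.$$
Cover the range of $x_1$ in $\mathcal D$ by $O(\nu)$ consecutive intervals of length $w_0$. Let $n_l$ count the firms of $\mathcal D$ whose first input is in the $l$th interval. Each $n_l$ is binomial with mean $O(nw_0^2h^{p-1})=O(1)$, so $E\sum_ln_l^2\le C\nu$.

However the levels are chosen, the touched firms occupy at most $3r$ intervals. By the Cauchy–Schwarz inequality, their number in $\mathcal D$ is at most $(3r\sum_ln_l^2)^{1/2}$, which has mean at most $C\sqrt{r\nu}$. This proves (10).

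A sample from $P_\delta$ consists of a binomial number $J$ of draws from $\Delta_1$ and $n-J$ draws from $P_0$, with $EJ\le n|\Delta|=O(1)$. Given $J\le n/2$, replace the draws from $\Delta_1$ by draws from $P_0$, one at a time. Claim (10) applies at each step, because a randomized procedure can simulate the other draws from $\Delta_1$ itself and insert them into the lists it receives. The records under $P_\delta^n$ and $P_0^n$ are thus within total variation distance
$$C\,EJ\,\sqrt{r/\nu}+\Pr(J>n/2)\longrightarrow0.$$
For large $n$ in the subsequence, no procedure therefore has accuracy less than $\delta/2=\frac12c_{P_0}K^\beta n^{-\beta/(\beta+p)}$. Since $K$ is arbitrary, $r_n$ levels do not suffice. $\square$
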